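# A short derivation of unbiased weights for robust active learning with binary responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** López-Fidalgo and Wiens (2022) found the maximum loss of a weighted binary regression on a finite population, under model error and mislabelling of order $n^{-1/2}$. They also found sampling and estimation weights that remove the bias and, subject to this, minimize the variance. We give a short proof of their theorem, assuming as they do that the moment and information matrices are nonsingular. Both sources of bias are inner products with a single vector function, which is orthogonal to the regressors. The maximum bias then follows from the Cauchy–Schwarz inequality, and the minimization from completing a square. The same argument covers their classification loss. It also shows that two inequalities, stated by them as strict, can be equalities, and we determine exactly when. If the bound on the model error is positive, their weights are shown to be optimal among all unbiased weights.

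*MSC:* primary 62F35; secondary 62K05

*Keywords:* Least favourable model error; Logistic regression; Maximum bias; Mislabelling; Optimal subsampling

## 1. Introduction and summary

An investigator who can afford to label only a few members of a large population must decide which members to label, and how to weight them afterwards. Both decisions affect the bias when the fitted model is only approximate. Huber (1975) studied the design problem with the model error ranging over an $L_2$ ball. Wiens (2000) chose designs and weights together, minimizing variance under a constraint of unbiasedness. Related methods of active learning for regression were developed by Sugiyama (2006) and Nie et al. (2018). For logistic regression, optimal subsampling was studied by Wang et al. (2018).

López-Fidalgo and Wiens (2022), henceforth LW, treated binary responses subject both to model error and to mislabelling of the kind considered by Copas (1988). Their main result, Theorem 1 of LW, evaluates the maximum loss as an eigenvalue expression and derives optimal unbiased weights. Our purpose is to simplify its proof. The central step is the maximization over the model error, for which we know of two earlier methods.

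(i) LW describe the admissible errors by an orthonormal basis for the complement of the space of regressors, obtained from a QR decomposition. With $N$ population points and $d$ parameters this gives an eigenvalue problem of order $N-d$. They reduce it to order $d$, eliminate the complementary basis, and return to the original coordinates. Orthonormal bases are used similarly by Wiens (2018) and Hu and Wiens (2026).

(ii) For linear regression on a continuous space, Wiens (1992) constructs a $d$-dimensional family of errors and shows that the search can be confined to it. The family is normalized by the inverse square root of a certain matrix. The analogue of that matrix here can be singular, and it is zero for the unbiased weights of interest.

We need no basis, no reduction to a subfamily and no nonsingularity of that matrix. We subtract the coefficient function of the target parameter from that of the estimate. The difference is orthogonal to the regressors, so that the error attaining equality in the Cauchy–Schwarz inequality is automatically admissible. The same difference gives the mislabelling bias, and its vanishing gives both unbiasedness and the variance formula. One further identity replaces the Lagrange multiplier argument and the two separate comparisons in LW.

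The ingredients are classical. The subtraction is that of the usual proof of the Gauss–Markov theorem. Expressing a maximum bias as the norm of an influence function is standard in local robustness; see Rieder (1994) and Bonhomme and Weidner (2022). Our least favourable errors are the analogues of those of Wiens (1992), and the final minimization is the allocation argument of Neyman (1934). What we contribute is the short route through them, together with the two refinements noted in the abstract.

Section 2 describes the model and Section 3 the loss. The theorem is in Section 4, and Section 5 has two examples. We close with a discussion in Section 6. Proofs are in the Appendix, and use no result of LW.

## 2. Modelling and labelling errors

The predictors range over a finite set $\chi$, with strictly positive probability mass function $q$. We write $E$ for expectation under $q$, and a prime for transposition. The regressors are $f:\chi\to\mathbb R^d$, and we assume throughout that
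$$M_q=E[ff']\succ 0 .$$

The experimenter fits $\Pr(Y=1\mid x)=G(f'(x)\theta)$, where $G$ is a distribution function with a positive, continuously differentiable density $g$. Logistic and probit regression are the usual cases. With $\bar G=1-G$ and $H_\gamma=(1-\gamma)G+\gamma\bar G$, the true response probability is
$$P(1\mid x)=H_\gamma\big(f'(x)\theta_\gamma+\psi(x)\big). \tag{1}$$
For a sample of size $n$ and constants $\tau_1,\tau_2\ge0$, the model error $\psi$ and the mislabelling probability $\gamma$ satisfy
$$E[f\psi]=0,\qquad E[\psi^2]\le\tau_1^2/n, \tag{2}$$
$$0\le\gamma\le\tau_2/\sqrt n. \tag{3}$$
As in LW we take $n>4\tau_2^2$, so that $\gamma<1/2$, and the target parameter is
$$\theta_0=M_q^{-1}E\big[f\,G^{-1}\{P(1\mid x)\}\big]. \tag{4}$$

Predictors are sampled from $p=\pi q$, where the *sampling weights* satisfy $\pi\ge0$ and $E[\pi]=1$. Put $r=g/(G\bar G)$. Given data $(X_j,Y_j)$ and *estimation weights* $w\ge0$, the estimate $\hat\theta_n$ is a root of
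$$U_n(\theta)=\frac1n\sum_{j=1}^n w(X_j;\theta)\,r\big(f'(X_j)\theta\big)\big\{Y_j-G\big(f'(X_j)\theta\big)\big\}f(X_j). \tag{5}$$

A point with $f(x)=0$ contributes nothing to (5). The value of $w$ at such a point is immaterial, and we read $0/0$ as $0$ there.

## 3. Asymptotic bias and variance

With $G$ and $g$ evaluated at $f'(x)\theta$, define the following functions on $\chi$:
$$\alpha=\frac{g^2}{G\bar G},\qquad h=\frac{2G-1}{g},\qquad u=\alpha w\pi .$$
Unless otherwise indicated, $\theta=\theta_0$. Set
$$\begin{aligned}
M_1&=E[uff'], & M_2&=E[\alpha w^2\pi ff'],\\
b_\psi&=E[uf\psi], & b_h&=M_1M_q^{-1}E[fh]-E[ufh].
\end{aligned} \tag{6}$$

The next lemma explains the choice of loss. It corresponds to Lemma 1 of LW and is included for completeness. The proof of Theorem 1 does not use it.

**Lemma 1.** *Hold $\theta_\gamma$ fixed, and let $\psi$ and $\gamma$ vary with $n$ subject to (2) and (3). Suppose that $w$ and $\pi$ are continuously differentiable in $\theta$, and that $M_1\succ0$ at $\theta_\gamma$. Let the pairs $(X_j,Y_j)$ be independent, with $X_j$ drawn from $\pi(\cdot\,;\theta_0)q$ and $Y_j$ following (1). Then, with probability tending to one, (5) has a unique root $\hat\theta_n$ in a fixed neighbourhood of $\theta_\gamma$, and*
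$$\sqrt n\,\big\{\hat\theta_n-\theta_0-M_1^{-1}(b_\psi+\gamma b_h)\big\}\ \xrightarrow{\ d\ }\ N\big(0,\;M_1^{-1}M_2M_1^{-1}\big),$$
*the limiting covariance being evaluated at $\theta_\gamma$.*

Write $\|v\|_q^2=v'M_qv=E[(f'v)^2]$. Under the normal approximation of the lemma, the mean of $n\|\hat\theta_n-\theta_0\|_q^2$ is
$$\mathrm{MSPE}=\operatorname{tr}\{M_qM_1^{-1}M_2M_1^{-1}\}+n\big\|M_1^{-1}(b_\psi+\gamma b_h)\big\|_q^2 .$$
LW maximize the two contributions to the bias separately, with $\theta_0$ held fixed. Their loss, equation (16) of LW, is
$$\mathcal L=\operatorname{tr}\{M_qM_1^{-1}M_2M_1^{-1}\}+\max_\psi\, n\|M_1^{-1}b_\psi\|_q^2+\max_\gamma\, n\gamma^2\|M_1^{-1}b_h\|_q^2, \tag{7}$$
where the maxima are taken over (2) and (3). The pair $(w,\pi)$ is *unbiased* if $M_1\succ0$ and both maxima vanish.

## 4. Unbiased weights

Let $ch_{\max}$ denote the largest eigenvalue, and define
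$$\nu_i=\frac{\tau_i^2}{1+\tau_1^2+\tau_2^2}\quad(i=1,2),\qquad \nu_0=1-\nu_1-\nu_2,$$
$$K=E[u^2ff'],\qquad s=f'M_q^{-1}f .$$
Parts (i)–(v) below are those of Theorem 1 of LW, with the cases of equality supplied in (iv) and (v). Part (vi) is an addition. Of the functions $\alpha$ and $h$, the proof requires only that they be real valued with $\alpha>0$.

**Theorem 1.** *Let $\chi$ be finite, with $q>0$, $\alpha>0$ and $M_q\succ0$.*

*(i) For any weights with $M_1\succ0$ we have $\mathcal L=(1+\tau_1^2+\tau_2^2)\,\mathcal L_{\nu_1,\nu_2}(w,\pi)$, where*
$$\begin{aligned}
\mathcal L_{\nu_1,\nu_2}(w,\pi)={}&\nu_0\operatorname{tr}\{M_qM_1^{-1}M_2M_1^{-1}\}\\
&+\nu_1\big[ch_{\max}\{M_qM_1^{-1}KM_1^{-1}\}-1\big]\\
&+\nu_2\,b_h'M_1^{-1}M_qM_1^{-1}b_h .
\end{aligned} \tag{8}$$

*(ii) If $\pi>0$ wherever $f\ne0$, then the estimation weights $w=1/(\alpha\pi)$ are unbiased, and*
$$\mathcal L_{\nu_1,\nu_2}(w,\pi)=\nu_0\,E\Big[\frac{s}{\alpha\pi}\Big]. \tag{9}$$

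*(iii) Put $c_*=E\big[\sqrt{s/\alpha}\,\big]$. The unique sampling weights minimizing (9), and the corresponding estimation weights, are*
$$\pi_*=\frac1{c_*}\sqrt{\frac s\alpha},\qquad w_*=\frac{c_*}{\sqrt{\alpha s}} .$$
*The minimum loss is $\nu_0c_*^2$.*

*(iv) For passive learning, $\pi\equiv1$, the weights $w=1/\alpha$ are unbiased, with loss $\nu_0E[s/\alpha]$. This strictly exceeds $\nu_0c_*^2$ unless $s/\alpha$ is constant, in which case the two are equal.*

*(v) For unweighted estimation, $w\equiv1$, the weights $\pi=1/(c_0\alpha)$, where $c_0=E[1/\alpha]$, are unbiased, with loss $\nu_0c_0d$. This strictly exceeds $\nu_0c_*^2$ unless $s\alpha$ is constant, in which case the two are equal.*

*(vi) If $\tau_1>0$, every unbiased pair satisfies (9). Hence $(w_*,\pi_*)$ minimizes the loss among all unbiased pairs.*

The proof, given in the Appendix, rests on the function
$$e(x)=\big\{u(x)M_1^{-1}-M_q^{-1}\big\}f(x). \tag{10}$$
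For a function $\varphi$ on $\chi$, the vector $E[e\varphi]$ is the difference between the coefficients of the $u$-weighted and the unweighted least squares fits of $\varphi$ on $f$. The two fits agree when $\varphi$ is itself a regressor, and so $e$ is orthogonal to $f$.

**Remarks:**

1. LW state the comparisons in (iv) and (v) as strict inequalities without exception. Section 5 shows that the exceptions occur, so they cannot be omitted.

2. Little is lost by maximizing the two biases separately. Write (7) as $V+B_1+B_2$. Then
$$V+B_1+B_2\ \le\ \max_{\psi,\gamma}\mathrm{MSPE}\ \le\ V+2(B_1+B_2).$$
For the first inequality, take the two separate maximizers and choose the sign of $\psi$ to make the cross product nonnegative. The second follows from $\|a+b\|_q^2\le2\|a\|_q^2+2\|b\|_q^2$. In particular, the joint maximum equals $\mathcal L$ for unbiased weights.

### 4.1. Classification error

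LW also measure error on the probability scale. This replaces $M_q$ in (7), including in the norm but not in the definition of $b_h$, by $M_g=E[g^2(f'\theta_0)ff']\succ0$. Their Corollary 1 is the case $A=M_g$ of the following, with the same qualification about strictness.

**Corollary 1.** *Under the assumptions of Theorem 1, make this replacement with any matrix $A\succ0$. Then (i) holds with*
$$\begin{aligned}
\mathcal L_{\nu_1,\nu_2}(w,\pi)={}&\nu_0\operatorname{tr}\{AM_1^{-1}M_2M_1^{-1}\}\\
&+\nu_1\,ch_{\max}\big\{A\big(M_1^{-1}KM_1^{-1}-M_q^{-1}\big)\big\}\\
&+\nu_2\,b_h'M_1^{-1}AM_1^{-1}b_h .
\end{aligned}$$
*Parts (ii)–(vi) hold with $s=f'M_q^{-1}AM_q^{-1}f$, and with $\operatorname{tr}\{AM_q^{-1}\}$ in place of $d$.*

## 5. Examples

*Equality in (iv) and (v).* Let $q$ be uniform on $\chi=\{-1,1\}^2$, with $f(x)=(1,x_1,x_2)'$ and $\theta_0=0$. The model is not saturated, since small multiples of $x_1x_2$ are admissible errors when $\tau_1>0$. Here $M_q=I$, $s\equiv3$ and $\alpha$ is constant. Thus $\pi_*\equiv1$, and the losses in (iii), (iv) and (v) all equal $3\nu_0/\alpha$.

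*Further unbiased weights.* The product $u$ is constant for the weights of parts (ii)–(v), but unbiasedness does not force this. Partition $\chi$ into $d\ge2$ groups and let $f$ be the vector of group indicators. If $u$ is positive and constant within each group, then $M_1$ and $M_q$ are diagonal and $e\equiv0$. Such weights are unbiased however $u$ varies between groups. By (9), which holds whenever $e\equiv0$, this extra freedom cannot lower the loss.

## 6. Discussion

The function $e$ accounts for the whole of the bias, which by (A.1) below equals $E[e(\psi-\gamma h)]$. To first order, therefore, mislabelling acts as an additional model error $-\gamma h$. This explains why the weights of LW remove both biases at once: they make $e$ vanish.

As in LW, the optimality is among unbiased weights, and these are evaluated at $\theta_0$. We have not addressed the effect of estimating them from a pilot sample, or the minimization of (8) without the constraint of unbiasedness.

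## Appendix. Derivations

**Proof of Lemma 1.** In this proof all functions and matrices are evaluated at $\theta_\gamma$. Put $\varphi=\psi-\gamma h$, which is $O(n^{-1/2})$ since $\chi$ is finite and $q>0$. As $H_\gamma=G-\gamma(2G-1)$, Taylor's theorem applied to (1) and then to (4) gives
$$P(1\mid x)=G+g\varphi+O(n^{-1}),\qquad \theta_0-\theta_\gamma=M_q^{-1}E[f\varphi]+O(n^{-1}).$$
Evaluation at $\theta_0$ rather than $\theta_\gamma$ thus changes $\pi$ by $O(n^{-1/2})$, and the stated bias by $O(n^{-1})$.

The function $U_n(\theta)$ is linear in the relative frequencies of the finitely many values of $(X,Y)$, with coefficients continuously differentiable in $\theta$. These frequencies are within $O_P(n^{-1/2})$ of their limits $\pi qG$ and $\pi q\bar G$. At the limiting frequencies and at $\theta_\gamma$, the function vanishes and its derivative in $\theta$ is $-M_1$. The implicit function theorem yields the locally unique root, and
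$$\hat\theta_n-\theta_\gamma=M_1^{-1}U_n(\theta_\gamma)+o_P(n^{-1/2}).$$

Now $U_n(\theta_\gamma)$ is an average of $n$ independent, identically distributed and uniformly bounded vectors. Their mean is $E[uf\varphi]+O(n^{-1})$, and their covariance tends to $E[\pi w^2r^2G\bar Gff']=M_2$. By the Lindeberg central limit theorem, $\hat\theta_n-\theta_0$ is asymptotically normal with the stated covariance, about
$$M_1^{-1}E[uf\varphi]-M_q^{-1}E[f\varphi]=M_1^{-1}(b_\psi+\gamma b_h).$$
The last equality uses $E[f\psi]=0$. □

**Proof of Theorem 1.** From (6), (10) and $E[f\psi]=0$,
$$E[ef']=I-I=0,\qquad E[e\psi]=M_1^{-1}b_\psi,\qquad E[eh]=-M_1^{-1}b_h. \tag{A.1}$$
The first of these gives
$$C\overset{def}{=}E[ee']=E[uef']\,M_1^{-1}=M_1^{-1}KM_1^{-1}-M_q^{-1}.$$

(i) Let $L=M_q^{1/2}$, and for a unit vector $z$ put $e_z=z'Le$. For $\psi$ satisfying (2), the Cauchy–Schwarz inequality gives
$$n\big(E[e_z\psi]\big)^2\le\tau_1^2\,E[e_z^2]=\tau_1^2\,z'LCLz .$$
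Equality holds at $\psi=\tau_1e_z/\sqrt{nE[e_z^2]}$, or at $\psi=0$ if $e_z\equiv0$. This $\psi$ satisfies (2), because $E[ef']=0$. By (A.1) we have $\|M_1^{-1}b_\psi\|_q^2=\max_z(E[e_z\psi])^2$, and so maximizing first over $\psi$ and then over $z$ yields
$$\max_\psi\,n\|M_1^{-1}b_\psi\|_q^2=\tau_1^2\,ch_{\max}\{LCL\}. \tag{A.2}$$
The matrix $LCL$ is similar to $M_qC=M_qM_1^{-1}KM_1^{-1}-I$. The maximum over $\gamma$ in (7) is attained at $n\gamma^2=\tau_2^2$. Dividing (7) by $1+\tau_1^2+\tau_2^2$ gives (8).

(ii) Suppose that $e\equiv0$. Then both biases vanish, by (A.1). Also $uM_1^{-1}f=M_q^{-1}f$, so that $u$ and $\pi$ are positive wherever $f\neq0$. Since $M_2=E[u^2ff'/(\alpha\pi)]$,
$$\operatorname{tr}\{M_qM_1^{-1}M_2M_1^{-1}\}=E\Big[\frac{\|uM_1^{-1}f\|_q^2}{\alpha\pi}\Big]=E\Big[\frac{\|M_q^{-1}f\|_q^2}{\alpha\pi}\Big]=E\Big[\frac s{\alpha\pi}\Big],$$
which gives (9). If $u$ equals one positive constant wherever $f\ne0$, then $M_1$ is that multiple of $M_q$, and indeed $e\equiv0$. This covers the weights in each of (ii)–(v).

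(iii)–(v) We have $s/\alpha=c_*^2\pi_*^2$ and $E[\pi]=E[\pi_*]=1$, whence
$$E\Big[\frac s{\alpha\pi}\Big]=c_*^2\Big\{1+E\Big[\frac{(\pi_*-\pi)^2}{\pi}\Big]\Big\}.$$
Thus (9) equals $\nu_0c_*^2$ if $\pi=\pi_*$ and is strictly larger otherwise. With $w_*=1/(\alpha\pi_*)$ this proves (iii). For (iv) take $\pi\equiv1$, which equals $\pi_*$ exactly when $s/\alpha$ is constant. For (v) take $\pi=1/(c_0\alpha)$, which equals $\pi_*$ exactly when $s\alpha$ is constant, and note that $E[s]=\operatorname{tr}\{M_q^{-1}M_q\}=d$.

(vi) If $\tau_1>0$ and the pair is unbiased, then (A.2) forces the positive semidefinite matrix $C=E[ee']$ to vanish. Since $q>0$, it follows that $e\equiv0$, and the arguments for (ii) and (iii) apply. □

**Proof of Corollary 1.** Read the preceding proof with $L=A^{1/2}$ and with the norm $(v'Av)^{1/2}$. The function $e$ and the matrix $C$ are unchanged. Now $LCL$ is similar to $AC$, the squared norm of $M_q^{-1}f$ is the stated $s$, and $E[s]=\operatorname{tr}\{AM_q^{-1}\}$. □
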